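\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\JS}{\text{JS}}
\newcommand{\BST}{\text{BST}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of the SteinSense Phase Transition\\ Using a QR Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
SteinSense reconstructs a sparse collection of vectors from undersampled Gaussian measurements by repeated James Stein shrinkage. Dey and Donoho showed that its phase transition lies at the minimax risk of the denoiser. Their argument invokes the general State Evolution theorem for matrix valued Approximate Message Passing, followed by an earlier analysis of the resulting recursion. We give a short proof that uses neither. The residuals of the algorithm are linear in its past errors, so a single QR decomposition contains all the randomness that matters. What remains is a deterministic induction with one use of Stein's identity per iteration. The proof needs only textbook probability, and it treats the empirical covariance and Jacobian that the algorithm actually computes. It also covers SoftSense, and shows that below the transition every symmetric exchangeable distribution of exactly the given sparsity fails. A short additional argument removes the symmetry assumption for SteinSense when the nonzero vectors have a density.
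\end{abstract}

\section{Introduction}\label{sec:intro}

Many instruments record a whole vector at each location: a spectrum at each pixel, or an expression profile for each gene. When most of these vectors are zero, one hopes to recover all of them from a number of measurements close to the number of nonzero ones.

In symbols, the unknown is a matrix $X\in\sR^{N\times B}$ in which at most a fraction $\epsilon$ of the rows are nonzero. One observes
\begin{align*}
Y=AX,
\end{align*}
where $A\in\sR^{n\times N}$ is Gaussian and $n/N\to\delta$. \citet{dey2025} proposed the iterative algorithm \textbf{SteinSense} for this problem. Their main theorem (Theorem 9.4 there) concerns rows with a symmetric exchangeable distribution. It says that the error tends to zero when $\delta$ exceeds the minimax risk $M_\JS(\epsilon,B)$ of the James Stein denoiser, and need not do so when $\delta$ is smaller. Since $M_\JS(\epsilon,B)\leq\epsilon+2/B$, the hope above is realized for large $B$.

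Almost all the difficulty in this theorem is in State Evolution. This is the statement that the denoiser always sees the signal plus approximately Gaussian noise, although the same matrix $A$ is used at every iteration. We prove the whole theorem, State Evolution included, from first principles.

The idea is as follows. Let $Q$ be an orthonormal frame for the successive errors $X-X^t$, and let $P$ be the orthonormal factor in the QR decomposition of $AQ$. Every residual $R^t$ of the algorithm lies in the span of $P$, and
\begin{align*}
A^\top P\approx Q+Z/\sqrt n,\qquad Z\text{ having iid }N(0,1)\text{ entries}.
\end{align*}
The Onsager correction makes the coordinates of $R^t$ in $P$ agree with those of $X-X^t$ in $Q$. Hence $A^\top R^t$ is $X-X^t$ plus a linear combination of the columns of $Z$, which is State Evolution.

\section{Related works and our contributions}\label{sec:related}

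Approximate Message Passing (AMP) is due to \citet{donoho2009}. Its State Evolution was proved by \citet{bayati2011} with the conditioning method of \citet{bolthausen2014}, and extended to matrix iterates by \citet{javanmard2013}. The proof in \citet{dey2025} has three parts. It takes State Evolution from the last of these papers, it uses the study of the scalar recursion in \citet[Section 6]{donoho2013}, and it symmetrizes an unfavorable distribution provided by that study.

Several later derivations of State Evolution work with orthonormal frames, as does the simulation method of \citet{lu2021}. Three are closest to ours. \citet{li2024} expand the iterates of AMP for regression in two families of independent Gaussian vectors, one in $\sR^N$ and one in $\sR^n$, and control two remainders. \citet{cakmak2023} treat vector measurements, with deterministic differentiable denoisers and deterministic Onsager matrices, by comparison with Gaussian processes indexed by time. \citet{reeves2025} gives the simplest general derivation we know. He couples a symmetric iteration to a Gaussian process through the Cholesky factor of its covariance across iterations, assumed positive definite, and then applies a Lipschitz stability bound. These results give rates of convergence, which we do not. Applying them to SteinSense takes further work, since its denoiser depends on an empirical covariance matrix and its Onsager term averages a discontinuous Jacobian.

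Our contribution is to use the linearity of the residual update, which makes the frame in $\sR^n$ a QR factor. This shortens the proof in four ways.
\begin{enumerate}
\item There is one family of Gaussian vectors. We never determine the empirical distribution of the residuals, and we do not pass to a symmetric matrix.
\item The induction carries just the two limits in (\ref{eq:hyp}). No covariance between different iterations is computed or inverted, so no nondegeneracy condition across iterations, or perturbation to obtain one, is needed.
\item There is no comparison iteration, and hence no stability estimate and no bound on $\|A\|$. The empirical covariance and Jacobian are handled where they occur.
\item The converse uses only that zero is a repelling fixed point. It needs no monotonicity of the risk function and no symmetrization.
\end{enumerate}

Several ingredients are borrowed. The Gaussian computation in Lemma \ref{lem:qr} is the decomposition of \citet{bartlett1933} in an adaptively chosen basis. Such adaptive versions are used for query lower bounds; see \citet{braverman2020} and, for rectangular matrices, \citet[Lemma 4.1]{zhang2026}. Completing a projected Gaussian vector with fresh randomness, and letting the coefficients of the expansion be random, follow \citet{li2024}. Stein's identity identifies the Onsager term already in \citet{bayati2011}. Comparing the slope of the scalar recursion with the minimax risk is the idea of \citet{donoho2009,donoho2013}, and Lemma \ref{lem:risk} is the classical calculation of \citet{stein1981}. Everything we need from these sources, apart from Stein's identity, is proved below.

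\paragraph{Remarks on Notations.} The $i$'th row and $k$'th column of a matrix $U$ are $U_{i\star}$ and $U_{\star k}$, both read as column vectors, and $\col(U)$ is its column space. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $f'$ for the Jacobian of $f$, and $\one\in\sR^n$ for the vector of ones. The parameters $B$ and $\epsilon,\delta\in(0,1)$ are fixed. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$, in Frobenius norm for matrices. The point mass at the origin is $\delta_0$, and $z$ is always an $\gN_B(0,I_B)$ vector independent of everything else.

\section{SteinSense and SoftSense}\label{sec:alg}

The two algorithms of \citet{dey2025} use denoisers on $\sR^B$ of the form
\begin{align*}
\eta(y)=\left(1-\frac{\tau^a}{\|y\|^a}\right)_+y,\qquad \eta(0)=0.
\end{align*}
SteinSense uses James Stein, which has $a=2$ and $\tau^2=B-2$ with $B\geq2$. SoftSense uses BlockSoft Thresholding, which has $a=1$ and $\tau>0$. The Jacobian is zero for $\|y\|<\tau$, and
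\begin{align}\label{eq:jac}
\eta'(y)=I_B-\frac{\tau^a}{\|y\|^a}\left(I_B-a\frac{yy^\top}{\|y\|^2}\right)\qquad\text{for }\|y\|>\tau.
\end{align}
On the sphere $\|y\|=\tau$ either value may be used. Thus $\|\eta'\|\leq2$, and $\eta'$ is continuous off that sphere.

For a covariance matrix $S$, the colored denoiser and its Jacobian are
\begin{align*}
\eta(y;S)=S^{1/2}\eta(S^{-1/2}y),\qquad \eta'(y;S)=S^{1/2}\eta'(S^{-1/2}y)S^{-1/2}.
\end{align*}
If $S$ is singular we read $S^{-1/2}$ as a pseudoinverse, so that Algorithm \ref{alg:main} is always defined. In all cases $\|\eta(y;S)\|\leq\|y\|$. Denoisers act on matrices row by row.

\begin{algorithm}[ht]
\caption{SteinSense and SoftSense \citep{dey2025}}\label{alg:main}
\begin{algorithmic}[1]
\Require $A\in\sR^{n\times N}$, $Y\in\sR^{n\times B}$
\State Set $X^0=0$, $R^{-1}=0$, $J^0=0$
\For{$t\geq0$}
\begin{align*}
R^t&=Y-AX^t+\delta^{-1}R^{t-1}J^t\\
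S^t&=(R^t)^\top(I_n-\one\one^\top/n)R^t/n\\
H^{t+1}&=X^t+A^\top R^t\\
X^{t+1}&=\eta(H^{t+1};S^t),\qquad J^{t+1}=\frac1N\sum_{i=1}^N\eta'(H^{t+1}_{i\star};S^t)^\top
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\gF(\epsilon,B)$ be the class of distributions $\mu$ on $\sR^B$ with $\mu(\{0\})\geq1-\epsilon$. Define the risk of $\eta$ and its worst case over this class by
\begin{align*}
\rho(\theta)=\frac1B\E\|\eta(\theta+z)-\theta\|^2,\qquad M=\sup_{\mu\in\gF(\epsilon,B)}\int\rho\,d\mu.
\end{align*}
For James Stein, $M$ is by definition $M_\JS(\epsilon,B)$. For BlockSoft Thresholding with the minimax threshold, that is, the $\tau$ minimizing $M$, it is $M_\BST(\epsilon,B)$.

\section{Tracking the Phase Transition from First Principles}\label{sec:proof}

We keep the four assumptions of \citet{dey2025}, except that we ask for only two moments where they ask for all.

\paragraph{Assumption 1.} The entries of $A$ are independent $N(0,1/n)$, and $n/N\to\delta$.

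\paragraph{Assumption 2.} The empirical distribution of the rows of $X$ converges weakly to some $\mu\in\gF(\epsilon,B)$, and $\|X\|_F^2/N\to\E\|m\|^2<\infty$, where $m\sim\mu$. We take $X$ to be deterministic; if it is random and independent of $A$, condition on it.

\paragraph{Assumption 3.} The denoiser is Lipschitz. This holds for the denoisers of Section \ref{sec:alg}, and is what excludes James Stein with $B=1$.

\paragraph{Assumption 4.} $\mu$ is symmetric exchangeable, meaning invariant under sign changes and permutations of the coordinates.

\begin{theorem}\label{thm:main}
Under Assumptions 1--4, let $X^t$ be the iterates of SteinSense or SoftSense. For every $t$, the limit
\begin{align*}
s_t=\lim_{N\to\infty}\frac1{NB}\|X^t-X\|_F^2
\end{align*}
exists almost surely and is deterministic. Moreover:
\begin{enumerate}
\item[(i)] $s_t\leq(M/\delta)^ts_0$. In particular, $s_t\to0$ if $\delta>M$.
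\item[(ii)] If $\delta<M$ and $\mu(\{0\})=1-\epsilon$, then $\inf_ts_t>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains Theorems 9.3 and 9.4 of \citet{dey2025}. Their converse asks for one symmetric exchangeable distribution on which the algorithm fails. By (ii), $\mu=(1-\epsilon)\delta_0+\epsilon\gN_B(0,I_B)$ serves for every $\delta<M$.
\end{remark}

\paragraph{Two textbook facts.} The first is Stein's identity \citep{stein1981}: if $\zeta$ is a standard Gaussian vector and $f$ is Lipschitz, then $\E[\zeta f(\zeta)^\top]=\E[f'(\zeta)]^\top$.

The second concerns matrices $U$ with $N$ rows and a fixed number of columns. Write $U\Rightarrow u$ if the empirical distribution of the rows converges weakly to the law of $u$ and $\|U\|_F^2/N\to\E\|u\|^2<\infty$. This is convergence in the Wasserstein distance $W_2$ \citep[Theorem 6.9]{villani2009}, so it is unaffected by adding $o(\sqrt N)$ to $U$. It implies
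\begin{align}\label{eq:avg}
\frac1N\sum_{i=1}^Nf_N(U_{i\star})\to\E f(u)
\end{align}
provided that $|f_N(x)|\leq c(1+\|x\|^2)$ for a constant $c$, and that for almost every $x$ under the law of $u$, $f_N(x_N)\to f(x)$ whenever $x_N\to x$. This is the continuous mapping theorem together with uniform integrability \citep[Theorems 18.11 and 2.20]{vaart1998}.

\paragraph{Two frames.} Write $D^t=X-X^t$ for the error, so that
\begin{align}\label{eq:res}
R^t=AD^t+\delta^{-1}R^{t-1}J^t.
\end{align}
Fix $T$, put $K=(T+1)B$, and let $n,N>K$. Apply Gram--Schmidt to the $K$ columns of $D^0,\dots,D^T$, in this order, to get $q_1,\dots,q_K\in\sR^N$. Apply it to $\one,Aq_1,\dots,Aq_K$ to get $p_0,p_1,\dots,p_K\in\sR^n$. In both cases, an input that lies in the span built so far is replaced by the first standard basis vector that does not. Put $q_0=0$ and
\begin{align*}
Q=[q_0,q_1,\dots,q_K],\qquad P=[p_0,p_1,\dots,p_K].
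\end{align*}
The pair $p_0=\one/\sqrt n$, $q_0=0$ is there only to handle the centering in $S^t$. By construction and induction in (\ref{eq:res}), for $t\leq T$,
\begin{equation}\label{eq:span}
\begin{gathered}
\col(D^t)\subseteq\spn(q_1,\dots,q_{(t+1)B}),\\
\col(AD^t),\ \col(R^t)\subseteq\spn(Aq_1,\dots,Aq_{(t+1)B})\subseteq\spn(p_0,\dots,p_{(t+1)B}).
\end{gathered}
\end{equation}
In particular $D^t=QQ^\top D^t$ and $R^t=PP^\top R^t$.

Theorem \ref{thm:main} follows from three lemmas. Only the first involves the randomness of $A$.

\begin{lemma}\label{lem:qr}
Under Assumptions 1--3 there is, on an enlarged probability space, an $N\times(K+1)$ matrix $Z$ with iid $N(0,1)$ entries such that almost surely
\begin{align}\label{eq:qr}
A^\top P=Q+Z/\sqrt n+o(1)\qquad\text{and}\qquad(X,Z)\Rightarrow(m,\zeta),
\end{align}
where $\zeta\sim\gN_{K+1}(0,I_{K+1})$ is independent of $m\sim\mu$.
\end{lemma}

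\begin{proof}[Proof of Lemma \ref{lem:qr}]
Let $\xi_k\sim\gN_k(0,I_k)$, $1\leq k\leq K$, be independent of each other and of $A$. Let $\gG_k$ be the $\sigma$-field generated by the $p_j$, $A^\top p_j$ and $\xi_j$ with $j\leq k$. It determines $\Pi_kA$, where $\Pi_k=\sum_{j\leq k}p_jp_j^\top$.

For $k<K$ it also determines $q_1,\dots,q_{k+1}$. Indeed, these are functions of $D^0,\dots,D^t$ with $t=\lfloor k/B\rfloor$. In computing $D^0,\dots,D^t$, the matrix $A$ enters only through $AD^r$ and $A^\top R^r$ with $r<t$. By (\ref{eq:span}), these products do not change when $A$ is replaced by $\Pi_kA$.

Call a random element of a Euclidean space \emph{white} if its coordinates in an orthonormal basis are iid $N(0,1/n)$. Its projections on orthogonal subspaces are then independent and white. Let $\gV_k=\{p_0,\dots,p_k\}^\perp$ and $\gU_k=\{q_0,\dots,q_k\}^\perp$, and write $\gV\otimes\gU$ for the span of the matrices $vu^\top$ with $v\in\gV$, $u\in\gU$. We construct the columns of $Z$ while showing by induction that
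\begin{align}\label{eq:white}
\text{given }\gG_k,\text{ the matrix }A_k=(I_n-\Pi_k)A\text{ is white in }\gV_k\otimes\gU_k.
\end{align}
This is clear for $k=0$, since $p_0$ is deterministic, and we put $Z_{\star0}=\sqrt nA^\top p_0$.

For $k\geq1$, condition on $\gG_{k-1}$, which fixes $q_k$, and split off one column:
\begin{align*}
g=A_{k-1}q_k,\qquad \tilde A=A_{k-1}-gq_k^\top.
\end{align*}
These are independent, and white in $\gV_{k-1}$ and $\gV_{k-1}\otimes\gU_k$ respectively. So $n\|g\|^2\sim\chi^2_{n-k}$, and $p_k=g/\|g\|$ almost surely. Now condition on $g$ as well, and split off one row:
\begin{align*}
w=\tilde A^\top p_k,\qquad A_k=\tilde A-p_kw^\top.
\end{align*}
These are independent, and white in $\gU_k$ and $\gV_k\otimes\gU_k$ respectively. Also
\begin{align}\label{eq:column}
A^\top p_k=A_{k-1}^\top p_k=\|g\|q_k+w.
\end{align}
Thus $\gG_k$ is generated by $\gG_{k-1}$, $g$, $w$ and $\xi_k$, and (\ref{eq:white}) follows.

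Fill in the $k$ directions missing from $w$ by setting
\begin{align*}
Z_{\star k}=\sqrt n\,w+\sum_{j=1}^k\xi_{kj}q_j.
\end{align*}
This vector is $\gG_k$-measurable, and its law given $\gG_{k-1}$ is $\gN_N(0,I_N)$. Hence $Z$ has iid $N(0,1)$ entries. By (\ref{eq:column}),
\begin{align*}
\big\|A^\top p_k-q_k-Z_{\star k}/\sqrt n\big\|\leq\big|\|g\|-1\big|+\|\xi_k\|/\sqrt n.
\end{align*}
By chi-squared tail bounds and Borel--Cantelli, almost surely the right side tends to $0$ and $\|Z\|_F^2/N\to K+1$.

Finally, let $\varphi$ be bounded and continuous. By Hoeffding's inequality and Borel--Cantelli, $N^{-1}\sum_i\varphi(X_{i\star},Z_{i\star})$ is almost surely within $o(1)$ of its mean. That mean tends to $\E\varphi(m,\zeta)$ by Assumption 2. Countably many $\varphi$ determine weak convergence, so $(X,Z)\Rightarrow(m,\zeta)$ almost surely.
\end{proof}

Suppose that $\Sigma_0=\E[mm^\top]$ is positive definite, and define State Evolution by
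\begin{align}\label{eq:se}
\Gamma_t=\Sigma_t/\delta,\qquad e_t=\eta(m+\Gamma_t^{1/2}z;\Gamma_t)-m,\qquad\Sigma_{t+1}=\E[e_te_t^\top].
\end{align}
The function $\gamma(y)=y-\eta(y)$ is bounded, so $e_t$ differs from $\Gamma_t^{1/2}z$ by a bounded vector. Inductively, $v^\top e_t$ is unbounded for each $v\neq0$, and every $\Sigma_t$ is positive definite.

\begin{lemma}[State Evolution]\label{lem:se}
Under Assumptions 1--3, if $\Sigma_0$ is positive definite, then $(D^t)^\top D^t/N\to\Sigma_t$ almost surely for every $t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:se}]
Fix $T$ and an outcome for which (\ref{eq:qr}) holds. The rest of the argument is deterministic. Let $C^t=P^\top R^t/\sqrt n$, a matrix of fixed size $(K+1)\times B$, so that $R^t=\sqrt nPC^t$. We show by induction on $t\leq T$ that
\begin{align}\label{eq:hyp}
\frac1N(D^t)^\top D^t\to\Sigma_t\qquad\text{and}\qquad\frac1NZ^\top D^t+C^{t-1}J^t\to0.
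\end{align}
For $t=0$ we have $D^0=X$ and $C^{-1}=0$, so both limits follow from $(X,Z)\Rightarrow(m,\zeta)$. Assume (\ref{eq:hyp}) for some $t<T$. Then $D^t$ and $Z$ are $O(\sqrt N)$. We go through the four lines of Algorithm \ref{alg:main}.

\emph{The residual.} Multiply (\ref{eq:res}) by $P^\top/\sqrt n$, and use (\ref{eq:qr}) and then (\ref{eq:hyp}):
\begin{align}\label{eq:coords}
C^t=\frac{Q^\top D^t}{\sqrt n}+\frac1\delta\left(\frac1NZ^\top D^t+C^{t-1}J^t\right)+o(1)=\frac{Q^\top D^t}{\sqrt n}+o(1).
\end{align}

\emph{The covariance.} Since $QQ^\top D^t=D^t$, (\ref{eq:coords}) shows that $C^t$ is bounded and $(C^t)^\top C^t\to\Gamma_t$. Since $q_0=0$, it also shows that the row $C^t_{0\star}$ tends to $0$. Therefore
\begin{align*}
S^t=(C^t)^\top C^t-C^t_{0\star}(C^t_{0\star})^\top\to\Gamma_t.
\end{align*}

\emph{The input to the denoiser.} By (\ref{eq:qr}) and then (\ref{eq:coords}),
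\begin{align*}
H^{t+1}=X^t+\sqrt nA^\top PC^t=X^t+\sqrt nQC^t+ZC^t+o(\sqrt N)=X+ZC^t+o(\sqrt N).
\end{align*}

\emph{The output of the denoiser.} As $C^t$ is bounded, it is enough to prove (\ref{eq:hyp}) for $t+1$ along subsequences of $N$ on which $C^t$ has a limit $C$. On such a subsequence $ZC^t=ZC+o(\sqrt N)$, so
\begin{align*}
(X,Z,H^{t+1})\Rightarrow(m,\zeta,h),\qquad h=m+C^\top\zeta,\qquad C^\top\zeta\sim\gN_B(0,\Gamma_t).
\end{align*}
The vector $h$ has a density, so almost surely $\eta(\cdot\,;\cdot)$ and $\eta'(\cdot\,;\cdot)$ are jointly continuous at $(h,\Gamma_t)$. Moreover $\|\eta(y;S^t)\|\leq\|y\|$, and $\eta'(\cdot\,;S^t)$ is bounded uniformly in large $N$ because $S^t\to\Gamma_t$. Hence (\ref{eq:avg}) gives
\begin{gather*}
\frac1N(D^{t+1})^\top D^{t+1}\to\Sigma_{t+1},\qquad J^{t+1}\to\E[\eta'(h;\Gamma_t)]^\top,\\
\frac1NZ^\top D^{t+1}\to\E\big[\zeta\,(m-\eta(h;\Gamma_t))^\top\big]=-C\,\E[\eta'(h;\Gamma_t)]^\top.
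\end{gather*}
The last equality is Stein's identity, applied given $m$. These three limits prove (\ref{eq:hyp}) for $t+1$.
\end{proof}

The last lemma collects what we need about the risk.

\begin{lemma}\label{lem:risk}
The limit $\rho_\infty=\lim_{\|\theta\|\to\infty}\rho(\theta)$ exists and is finite, and $\rho_{\min}\leq\rho\leq\rho_\infty$ for some $\rho_{\min}>0$. Consequently $M=(1-\epsilon)\rho(0)+\epsilon\rho_\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:risk}]
We have $\eta(\theta+z)-\theta=z-\gamma(\theta+z)$ with $\gamma$ bounded and Lipschitz, so $\rho$ is continuous and positive. Stein's identity gives $\rho(\theta)=1+\E\psi(\theta+z)/B$, where $\psi=\|\gamma\|^2-2\Tr\gamma'$. By (\ref{eq:jac}),
\begin{align*}
\psi(y)=\begin{cases}
\|y\|^2-2B&\text{if }\|y\|<\tau,\\
-(B-2)^2/\|y\|^2&\text{if }\|y\|>\tau\text{, for James Stein},\\
\tau^2-2(B-1)\tau/\|y\|&\text{if }\|y\|>\tau\text{, for BlockSoft Thresholding}.
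\end{cases}
\end{align*}
For both denoisers, $\psi$ is bounded and never exceeds its limit at infinity, which is $0$ or $\tau^2$ respectively. So $\rho_\infty\geq1$ exists and $\rho\leq\rho_\infty$. Being continuous and positive with a positive limit, $\rho$ is bounded away from $0$. The formula for $M$ follows because $\gF(\epsilon,B)$ consists of the mixtures $(1-\epsilon)\delta_0+\epsilon\nu$ with $\nu$ arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\mu=\delta_0$, then $s_t=0$ for all $t$ by the norm bound in Appendix \ref{sec:zero}. Suppose $\mu\neq\delta_0$.

Let $O$ be a signed permutation matrix. By Assumption 4, $(Om,Oz)$ has the law of $(m,z)$, and $\eta(Oy)=O\eta(y)$. Hence $O\Sigma_0O^\top=\Sigma_0$, and $O\Sigma_{t+1}O^\top=\Sigma_{t+1}$ whenever $\Sigma_t$ is a positive multiple of $I_B$. Only multiples of $I_B$ are invariant under every such $O$, and $\Sigma_0\neq0$. So every $\Sigma_t$ is a positive multiple of $I_B$. By Lemma \ref{lem:se}, the limit $s_t$ exists and $\Sigma_t=s_tI_B$. Taking traces in (\ref{eq:se}),
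\begin{align*}
s_{t+1}=\frac{\Psi(s_t)}{\delta}\,s_t,\qquad\text{where }\Psi(s)=\E\rho\big(\sqrt{\delta/s}\;m\big).
\end{align*}
The law of $\sqrt{\delta/s}\,m$ belongs to $\gF(\epsilon,B)$, so $\Psi\leq M$. This proves (i).

If $\mu(\{0\})=1-\epsilon$, then Lemma \ref{lem:risk} and bounded convergence give $\Psi(s)\to M$ as $s\downarrow0$. When $\delta<M$, choose $s_*>0$ with $\Psi\geq\delta$ on $(0,s_*]$. If $s_t\leq s_*$ then $s_{t+1}\geq s_t$, and otherwise $s_{t+1}\geq s_*\rho_{\min}/\delta$. Hence $s_t\geq\min(s_0,s_*\rho_{\min}/\delta)>0$ for all $t$, which proves (ii).
\end{proof}

\section{SteinSense Without Symmetry or Exchangeability}\label{sec:beyond}

This section is not needed for Theorem \ref{thm:main}. \citet{dey2025} observed the same phase transition in experiments where Assumption 4 fails. Lemma \ref{lem:se} does not use that assumption, and it leads to the following explanation.

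\begin{theorem}\label{thm:beyond}
Under Assumptions 1--3, suppose that $\mu=(1-\epsilon)\delta_0+\epsilon\nu$, where $\nu$ gives no mass to any proper linear subspace of $\sR^B$. Then for SteinSense the limits $s_t$ exist almost surely, $s_t\to0$ if $\delta>M_\JS(\epsilon,B)$, and $\inf_ts_t>0$ if $\delta<M_\JS(\epsilon,B)$.
\end{theorem}

\begin{remark}
Every $\nu$ with a density satisfies the subspace condition. This covers, for example, the absolute Gaussian and exponential experiments of \citet{dey2025}. It does not cover their Poisson experiments.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:beyond}]
The condition on $\nu$ makes $\Sigma_0$ positive definite, so $s_t=\Tr(\Sigma_t)/B$ by Lemma \ref{lem:se}. Let $W(\theta)$ be the second moment matrix of $z-\gamma(\theta+z)$. Then (\ref{eq:se}) reads
\begin{align*}
\Sigma_{t+1}=\frac1\delta\Sigma_t^{1/2}\,\overline W(\Sigma_t)\,\Sigma_t^{1/2},\qquad\text{where }\overline W(\Sigma)=\E W\big(\sqrt\delta\,\Sigma^{-1/2}m\big).
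\end{align*}
The matrix $W(\theta)$ is positive definite and continuous in $\theta$, with trace $B\rho(\theta)$. By rotation invariance, $W(0)=\rho(0)I_B$. For James Stein, $\gamma$ vanishes at infinity, so $W(\theta)\to I_B$ as $\|\theta\|\to\infty$. It follows that $\overline W\succeq cI_B$ for some $c>0$, and that $\Tr\overline W\leq BM$.

We claim that
\begin{align}\label{eq:isotropic}
\overline W(\Sigma)\to MI_B\qquad\text{as }\lambda_{\min}(\Sigma)\to0.
\end{align}
It suffices to consider sequences along which a unit eigenvector $v$ for $\lambda_{\min}(\Sigma)$ converges, say to $v_*$. For $\nu$-almost every $x$ we have $v_*^\top x\neq0$, and then $\|\Sigma^{-1/2}x\|\geq|v^\top x|/\sqrt{\lambda_{\min}(\Sigma)}\to\infty$. Bounded convergence gives $\overline W(\Sigma)\to((1-\epsilon)\rho(0)+\epsilon)I_B=MI_B$.

Let $\delta>M$. The inequality of arithmetic and geometric means gives $\det\overline W\leq M^B$. So $\det\Sigma_t\to0$, and therefore $\lambda_{\min}(\Sigma_t)\to0$. By (\ref{eq:isotropic}) there is $\kappa<1$ with $\Sigma_{t+1}\preceq\kappa\Sigma_t$ for all large $t$. Hence $s_t\to0$.

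Let $\delta<M$. By (\ref{eq:isotropic}) there is $\lambda_*>0$ such that $\Sigma_{t+1}\succeq\Sigma_t$ whenever $\lambda_{\min}(\Sigma_t)\leq\lambda_*$. In every case $\Sigma_{t+1}\succeq(c/\delta)\Sigma_t$. Hence $s_t\geq\lambda_{\min}(\Sigma_t)\geq\min(\lambda_{\min}(\Sigma_0),c\lambda_*/\delta)$ for all $t$.
\end{proof}

\section{Conclusion}

The phase transition of SteinSense can be proved without the general theory of AMP. One QR decomposition exposes the Gaussian noise, Stein's identity shows that the Onsager term matches the coordinates of the residual with those of the error, and the minimax risk appears as the largest factor by which the denoiser can multiply the noise variance. The same argument reaches distributions with a density and no symmetry. It gives no finite-$N$ bounds. It also leaves open what happens without Assumption 4 for SoftSense, and for SteinSense when the nonzero vectors charge a proper subspace.

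\appendix

\section{The zero distribution}\label{sec:zero}

The class $\gF(\epsilon,B)$ contains $\mu=\delta_0$, for which $\Sigma_0=0$ and Lemma \ref{lem:se} does not apply. Here $X=o(\sqrt N)$, so it suffices to show that almost surely $X^t=O(\|X\|_F)$ for $t\leq T$.

Lemma \ref{lem:qr} still holds and gives $A^\top P=O(1)$. By (\ref{eq:span}),
\begin{align}\label{eq:crude}
AD^t=PP^\top AD^t=O(\|D^t\|_F),\qquad A^\top R^t=A^\top PP^\top R^t=O(\|R^t\|_F).
\end{align}

The Onsager term needs more care, since $S^t$ may be badly conditioned. The matrix $L=(p_j^\top Aq_k)_{1\leq j,k\leq K}$ is bounded and upper triangular, and its diagonal entries tend to $1$ by (\ref{eq:column}). So $L^{-1}=O(1)$. Each $v\in\col(R^t)$ has the form $v=\sum_{k=1}^Kx_kAq_k$, and then
\begin{align*}
\|v\|=\|P^\top v\|\leq\|A^\top P\|\,\|x\|\leq c\|Lx\|=c\|(I_n-p_0p_0^\top)v\|
\end{align*}
for some $c$ and all large $N$. This says that $(R^t)^\top R^t\preceq c^2nS^t$, so $\|R^t(S^t)^{-1/2}\|\leq c\sqrt n$. Since $J^{t+1}=(S^t)^{-1/2}\bar J(S^t)^{1/2}$ for a matrix $\bar J$ with $\|\bar J\|\leq2$,
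\begin{align*}
\|R^tJ^{t+1}\|_F\leq2c\sqrt{n\Tr S^t}\leq2c\|R^t\|_F.
\end{align*}
Combine this with (\ref{eq:res}), (\ref{eq:crude}) and $\|X^{t+1}\|_F\leq\|H^{t+1}\|_F$. By induction on $t$, both $R^t$ and $X^t$ are $O(\|X\|_F)$. Hence $s_t=0$ for every $t$.

\end{document}
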